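# Exact Minimax Risk of Network-Assisted Factor Analysis with Arbitrary Idiosyncratic Errors and Weak Homophily

Claude

*Autonomous unpublished manuscript*

A network linking similar variables is known to improve the estimation of a large factor model. We determine how large the improvement can be, without a model for the idiosyncratic errors. The number of factors is fixed, and the data panel may be any matrix. The network is sparse, and given the panel and the loadings its links are independent, with probabilities proportional to $1+\lambda b_i^\top b_j$. We assume that $\lambda^2$ times the number of links grows at least like a power of the dimension. Under weak homophily ($\lambda\to0$, at a rate tied to the leverages of the panel), we find the exact asymptotic minimax risk over loadings with a given spectral profile in the panel. It is determined by the largest solution of a matrix equation. A polynomial-time estimator attains it without knowing the profile or $\lambda$, and is asymptotically no worse than principal components even when $\lambda=0$. We also obtain the exact minimax risk for weak factor scores in short panels with separable sub-Gaussian errors and unrestricted serial covariance. The upper bounds on the loading risk extend to fixed $\lambda$, but the lower bounds are proved only under weak homophily.

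## 1 Introduction

The approximate factor model of Chamberlain and Rothschild [6] separates common from idiosyncratic variation by the size of eigenvalues. When the factors are pervasive and the errors weakly dependent, principal component analysis (PCA) is consistent [2]. When the factors are weak it is not [20]. If the dependence of the errors is also unknown, the panel alone may not distinguish a factor from noise.

Auxiliary data offer a way forward. Fan, Liao and Wang [9] use characteristics of the variables. Yu, He, Zhang and Zhu [25], whose paper is our starting point, use a network that links variables with similar loadings. They add a Laplacian or a Projection penalty to PCA. With suitable tuning, a good network then accelerates convergence and a bad one does no harm. Their theory assumes pervasive factors and errors with bounded covariance spectra, so the network refines an estimator that is already consistent. It does not say how much information the network holds, or which method extracts all of it.

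The closest exact results come from community detection. The two-community sparse block model has a sharp recovery threshold, the Kesten–Stigum threshold [17, 18, 19]. With isotropic Gaussian covariates, the threshold was found by Deshpande et al. [7] and proved at bounded degree by Lu and Sen [15]. Gong, Huang and Li [10] treat several networks, and Ma and Nandy [16] compute the Bayes risk at diverging degree. Duranthon and Zdeborová [8] give cavity predictions for labels generated from Gaussian features. Bayes risks of dense spiked models with known priors are derived in [1, 14, 22]. All these works specify the joint law of the latent variables and the side information. The error law is precisely what approximate factor analysis tries to leave unspecified.

Our contributions concern a sparse random network whose link probabilities are affine in $b_i^\top b_j$.

First, we construct an adaptive estimator and bound its risk for every panel and every fixed number of factors (Theorem 4.1). The errors may be deterministic, and no eigengap is needed. The estimator loses nothing asymptotically to PCA, even if the network is pure noise (Theorem 4.2).

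Second, under weak homophily and a leverage condition, no estimator has a smaller worst-case risk (Theorem 4.3). The statement holds for each fixed sequence of panels and includes the constant. To our knowledge it is the first exact risk formula for combining a network with a panel of unrestricted distribution.

Third, we solve the corresponding problem for weak factor scores in short panels with separable errors of unknown serial covariance (Theorem 4.4). The panel alone is useless there, and the number of links required is proportional to the number of periods rather than the number of variables.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or operator, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The positive semidefinite order is $\preceq$. Limits are taken as $p\to\infty$, and constants $C$ may change between lines.

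Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Model Setting

### 2.1 Preliminary

We observe a $T\times p$ panel
$$X=FB^\top+E, \tag{2.1}$$
where $F$ is $T\times r$ and $B$ is $p\times r$ with rows $b_j^\top$. Put $\beta=B/\sqrt p$ and $H=I-\mathbf 1\mathbf 1^\top/p$. Until Section 4.4, the matrices in (2.1) are deterministic and $F,E$ are unrestricted. Random panels are covered by conditioning.

We estimate the centered loadings up to a linear transformation. For a $p\times r$ estimator $\hat B$, let $\hat\Pi$ project onto the columns of $H\hat B$, and set
$$\operatorname{Acc}(\hat B)=\|\hat\Pi\beta\|_F^2,\qquad \operatorname{Loss}(\hat B)=\frac1p\min_{S\in\mathbb R^{r\times r}}\|H(\hat BS-B)\|_F^2=\|H\beta\|_F^2-\operatorname{Acc}(\hat B).$$
The PCA estimator $\hat B_{\rm pca}$ consists of $r$ leading eigenvectors of $HX^\top XH$ in $\mathbf 1^\perp$.

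### 2.2 Factor model with a homophilous network

We also observe a symmetric 0/1 adjacency matrix $A$ with zero diagonal. Given $X$ and $B$, its entries above the diagonal are independent, with
$$\Pr(A_{ij}=1)=Q_{ij}=\frac dp\,w_{ij},\qquad w_{ij}=1+\lambda b_i^\top b_j. \tag{2.2}$$
Links thus depend on the loadings and not on the errors. This exclusion restriction takes the place of assumptions on $E$.

For centered loadings, $d$ is asymptotically the average degree. The parameter $\lambda$ measures homophily, and $\lambda=0$ gives an irrelevant network. The network will enter the risk through
$$N=\lambda^2dp,$$
which for centered loadings is about $2\lambda^2$ times the number of links.

## 3 Adaptive estimation

### 3.1 Bands and filters

The estimators of [25] filter the panel by a function of the network. We filter the network by a function of the panel.

Choose a fixed number $J$ of nonzero, mutually orthogonal projections $P_1,\dots,P_J$. They depend only on $X$ and satisfy $P_a\mathbf 1=0$. We call them *bands* and write $n_a=\operatorname{rank}P_a$. The natural choice groups the eigenvectors of $HX^\top XH$ by eigenvalue. The simplest choice is the row space of $XH$ and its complement in $\mathbf 1^\perp$.

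A *filter* is an operator on $\mathbb R^{p\times r}$ of the form
$$\mathcal KV=\sum_aP_aVK_a,$$
with symmetric $r\times r$ matrices $K_a$. Put $\ell=\lceil\sqrt{\log p}\rceil$ and $L=\ell^3$. Let $\mathbb K$ be the set of filters whose $K_a$ have entries in $\{j/\ell:j\in\mathbb Z,\ |j|\le\ell^2\}$. Then $|\mathbb K|=e^{o(\ell)}$.

### 3.2 Candidate spaces

Give each link an independent uniform color in $\{0,\dots,L\}$, so that $A=A_0+\dots+A_L$. For $\mathcal K\in\mathbb K$ define
$$U_{\mathcal K}=\operatorname{ave}\ \mathcal KA_{h_1}\mathcal KA_{h_2}\cdots\mathcal KA_{h_\ell}\mathcal K .$$
The average is over sequences of distinct colors in $\{1,\dots,L\}$, and $A_h$ acts by left multiplication. The use of distinct colors and of held-out links follows the self-avoiding walk methods of [12, 17] and the moment estimators of [13].

The singular vectors of $U_{\mathcal K}$ are $p\times r$ matrices. For $k=1,2,4,\ldots\le p^2$, let $\mathcal V_k\subset\mathbb R^p$ be spanned by the columns of $\hat B_{\rm pca}$ and of the $k$ leading left singular vectors of every $U_{\mathcal K}$. Singular vectors with singular value zero are omitted. These spaces are nested, and $\dim\mathcal V_k\le D_k=r(1+k|\mathbb K|)$. Let $\Pi_k$ project onto $\mathcal V_k$.

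### 3.3 Selection by the held-out links

Put $\hat\omega=p^{-2}\mathbf 1^\top A_1\mathbf 1$ and $\tau_k=(D_k\hat\omega)^{1/2}$. Let $H_k$ project onto the vectors with zero sum that are supported on $\{i:(\Pi_k)_{ii}\le\tau_k\}$. Set
$$C_k=\Pi_kH_kA_0H_k\Pi_k .$$
Call $k$ *accepted* if $\|C_k\|\ge\tau_k\log^2p$.

The estimator $\hat B$ consists of $r$ leading eigenvectors of $C_k$ in $\mathcal V_k$, for the largest accepted $k$. If no $k$ is accepted, then $\hat B=\hat B_{\rm pca}$. The procedure uses only the data, $r$ and the bands. Given the bands and $\hat B_{\rm pca}$, it takes $p^{3+o(1)}$ operations, since $L^\ell=p^{o(1)}$.

## 4 Theoretical results

### 4.1 Assumptions and the risk equation

Fix $\epsilon>0$.

**Assumption A.** The numbers $r,J$ are fixed and $\|\beta\|_F\le C$. Model (2.2) holds with $0\le\lambda\le1$, $\lambda\max_j\|b_j\|^2\le1$ and $p^{\epsilon-1}\le d\le\sqrt p$.

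**Assumption B.** $N\ge p^\epsilon$. For each $a$, $\beta^\top P_a\beta\to G_a$ and $n_a/N\to c_a\in[0,\infty]$.

Under Assumption A the limits in Assumption B always exist along subsequences. We call $(G_a)$ the *spectral profile* of the loadings and put $G=\sum_aG_a$.

For an $r\times r$ matrix $M\succeq0$, let $S_a=G_a^{1/2}MG_a^{1/2}$ and
$$\Psi(M)=\sum_a\Psi_a(M),\qquad \Psi_a(M)=G_a^{1/2}S_a(c_aI+S_a)^{-1}G_a^{1/2}. \tag{4.1}$$
By convention, $\Psi_a=G_a$ if $c_a=0$ and $\Psi_a=0$ if $c_a=\infty$.

The map $\Psi$ is continuous and order preserving, and $0\preceq\Psi\preceq G$. Its iterates from $G$ therefore decrease to a fixed point $M_*(c)$. Every $M\succeq0$ with $M\preceq\Psi(M)$ satisfies $M\preceq M_*(c)$.

The equation $M=\Psi(M)$ has the form of state evolution for a dense spiked model with a Gaussian prior [1, 14, 22]. We show that it governs the minimax problem for a sparse network and a fixed panel.

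### 4.2 Risk of the adaptive estimator

Define
$$\bar n_a=\max\Big\{n_a,\ \max_j\sum_i(P_a)_{ii}w_{ij}\Big\},\qquad \bar c_a=\limsup\bar n_a/N .$$
Always $c_a\le\bar c_a\le2c_a$. We have $\bar c=c$ if $\lambda\max_j\|b_j\|^2\to0$. The same holds if $B$ is centered and each band has constant diagonal.

**Theorem 4.1.** *Under Assumptions A and B, for every sequence of panels,*
$$\liminf\mathbb E\operatorname{Acc}(\hat B)\ge\operatorname{tr}M_*(\bar c).$$
*If $\sum_aP_a=H$, then $\limsup\mathbb E\operatorname{Loss}(\hat B)\le\operatorname{tr}\{G-M_*(\bar c)\}$.*

**Theorem 4.2.** *Under Assumption A, which allows $\lambda=0$,*
$$\operatorname{Loss}(\hat B)\le\operatorname{Loss}(\hat B_{\rm pca})+o_p(1).$$

For a check, take balanced loadings $b_j=\pm1$, fixed $d$ and $\lambda>0$, and the single band $H$. The guaranteed accuracy is $(1-1/(\lambda^2d))_+$, which is positive exactly above the Kesten–Stigum threshold.

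### 4.3 Exact minimax risk

Fix $G_1,\dots,G_J\succeq0$. For a given panel, define
$$\kappa_p=\max_{a,j}\frac{p(P_a)_{jj}}{n_a},$$
$$\Theta(\delta)=\Big\{B:\ B^\top\mathbf 1=0,\ \ \max_a\|\beta^\top P_a\beta-G_a\|\le\delta,\ \ \lambda\max_j\|b_j\|^2\le\delta\Big\}.$$

**Theorem 4.3.** *Take any sequence of panels, and bands with $\sum_aP_a=H$ and $n_a\ge\operatorname{rank}G_a$. Let the network follow (2.2), with*
$$N\ge p^\epsilon,\qquad d\le\sqrt p,\qquad n_a/N\to c_a\in[0,\infty],\qquad \lambda\kappa_p\log p\to0 .$$
*If $\delta_p\to0$ sufficiently slowly, then*
$$\inf_{\tilde B}\sup_{B\in\Theta(\delta_p)}\mathbb E\operatorname{Loss}(\tilde B)\longrightarrow\operatorname{tr}\{G-M_*(c)\}.$$
*The infimum is over all estimators, including those that know $d$, $\lambda$ and the profile. The estimator $\hat B$ attains the limit.*

Note that $\kappa_p\le p/\min_an_a$. If every band has dimension of order $p$, the leverage condition therefore reduces to $\lambda\log p\to0$, whatever the panel. Bands with $c_a=0$ accommodate leading principal components, so factors of different strengths may be present together.

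**Corollary 4.1.** *In Theorem 4.3, suppose that all $c_a>0$. The limiting risk is below the trivial value $\operatorname{tr}G$ if and only if*
$$\Big\|\sum_ac_a^{-1}G_a\otimes G_a\Big\|>1 .$$

For $r=1$ and above this threshold, $M_*$ is the positive root of $\sum_aG_a^2/(c_a+MG_a)=1$.

Several factors cannot in general be treated one at a time. Let $G_1,G_2$ project onto two lines in $\mathbb R^2$ at an angle of $60^\circ$, and let $c_1=c_2=c$. The norm in Corollary 4.1 is $5/(4c)$. The one-factor criterion $\sum_a(u^\top G_au)^2/c$ is at most $9/(8c)$ for every unit vector $u$. For $9/8<c<5/4$, the pair is above the threshold although no combination of the two factors passes the one-factor criterion.

### 4.4 Short panels with unknown serial dependence

The same formula governs a classical stochastic model. Fix $s_1,\dots,s_r>0$ and a large constant $C_0$, and put $g_k=s_k/(1+s_k)$. Let $\mathcal P(\delta)$ contain the models (2.1)–(2.2) with deterministic $F,B$ that satisfy the following conditions.

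- $E=\Omega^{1/2}\mathcal ER$, where $\Omega$ is any positive definite matrix, $\|R\|\le C_0$ and $\|R\|_F^2=p$.
- The entries of the $T\times p$ matrix $\mathcal E$ are independent and standardized, with sub-Gaussian norm at most $C_0$.
- The quantities $\|\beta^\top\beta-I\|$, $\|B^\top\mathbf 1\|/p$, $\lambda\max_j\|b_j\|^2$ and $\|F^\top\Omega^{-1}F-\operatorname{diag}(s_k)\|$ are at most $\delta$.

This is the separable error structure of [25], with lighter tails but no bound on $\Omega$. The factors are weak, in that each series has a bounded total signal-to-noise ratio.

Because $\Omega$ is unrestricted, we measure scores in the sample Mahalanobis norm:
$$\operatorname{Loss}_F(\hat F)=r\wedge\min_S\big\|(XHX^\top/p)^{-1/2}(\hat FS-F)\big\|_F^2 .$$
The loss is set to $r$ if $XHX^\top$ is singular.

**Theorem 4.4.** *Suppose that $p^\epsilon\le T=o(p)$, $N\ge p^\epsilon$, $d\le\sqrt p$, $\lambda\log p\to0$ and $T/N\to c\in[0,\infty]$. If $\delta_p\to0$ sufficiently slowly, then*
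$$\inf_{\tilde F}\sup_{\mathcal P(\delta_p)}\mathbb E\operatorname{Loss}_F(\tilde F)\longrightarrow\sum_{k=1}^r\min\Big(g_k,\frac c{g_k}\Big).$$
*If $c>0$, the minimax loading risk converges to $\sum_k\{1-(g_k-c/g_k)_+\}$. Both limits are attained by using the row space of $XH$ as the only band and setting $\hat F=XH\hat B$.*

The trivial score risk is $\sum_kg_k$, and the case $c=\infty$ shows that the panel alone cannot beat it. The $k$th term begins to fall when the number of links exceeds $T/(2\lambda^2g_k^2)$. The scores can be estimated consistently exactly when $c=0$.

The Laplacian-penalized estimator can fail here even when $c=0$. Take $r=1$, bounded $d$, Gaussian errors and $R=I$. Let $D=I+\alpha\mathcal L$, where $\mathcal L$ is the Laplacian and $\alpha\ge0$ depends only on the network. Isolated nodes give $\operatorname{tr}D^{-1}\ge\eta p$ with high probability, for some $\eta>0$. For bounded $\Omega$,
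$$XD^{-1}X^\top/p=(\operatorname{tr}D^{-1}/p)\,\Omega+(\beta^\top D^{-1}\beta)FF^\top+o_p(1)$$
in operator norm. If $\Omega=I+(2s_1/\eta)uu^\top$ with a unit vector $u\perp F$, the leading eigenvector aligns with $u$.

## 5 Conclusions and discussions

Under model (2.2), weak homophily and the leverage condition, the value of a network is determined by $N$, the band dimensions and the spectral profile. The minimax risk depends on the errors only through these quantities, and adapting to the profile costs nothing to first order.

Three limitations remain. For fixed $\lambda$ we have only the upper bound, and we do not claim that it is sharp. The link model excludes networks that depend on the errors or are chosen adversarially. Finally, the estimator is designed for asymptotic analysis. It is expensive at realistic sizes, and we report no numerical results.

## Appendix: Proofs of Main Theorems

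Lemmas A.1–A.3 give the upper bounds and Lemma A.4 gives the lower bounds. We use standard matrix inequalities [4] and the fact that $(C\ell)^{C\ell}=p^{o(1)}$.

We also use the matrix Bernstein inequality [24]. Suppose that independent centered symmetric $p\times p$ matrices have norms at most $b$, and that the sum of their expected squares has norm at most $v$. Then their sum has norm at most $C(\sqrt{v\log p}+b\log p)$ with probability at least $1-p^{-2}$.

### A.1 Upper bounds

**Lemma A.1.** *Let all $c_a>0$ and let $M=\Psi(M)\ne0$. There are symmetric matrices $K_a$, zero when $c_a=\infty$, with the following properties. Put*
$$\Gamma=\sum_aK_aMG_aMK_a,\qquad \mathcal N(Z)=\sum_{c_a<\infty}c_aK_aZK_a .$$
*Then $\sum_aG_aMK_a=M$ and $M=\Gamma+\mathcal N(M)$. Moreover, $\|\mathcal N\|<1$ on symmetric matrices with the Frobenius norm.*

*Proof.* For finite $c_a$, start with $K_a=G_a^{1/2}(c_aI+S_a)^{-1}G_a^{1/2}$. Then
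$$G_aMK_a=G_a-c_aK_a=\Psi_a(M),$$
which gives the first identity. It also gives
$$K_a(MG_aM+c_aM)K_a=K_aMG_a=\Psi_a(M),$$
and summing over $a$ gives the second.

In particular $c_aK_aMK_a\preceq M$, so $K_a$ preserves the range of $M$. It therefore commutes with the projection $P_M$ onto that range. Replace $K_a$ by $K_aP_M$. This leaves $MK_a$ and both identities unchanged.

If $\Gamma v=0$, then $G_aMK_av=0$ for all $a$, so $Mv=0$. Hence $\Gamma\succeq\eta M$ for some $\eta\in(0,1)$, and $\mathcal N(M)\preceq(1-\eta)M$. For $t\ge1$ it follows that
$$\mathcal N^t(I)=\mathcal N^t(P_M)\preceq C(1-\eta)^tM .$$
Since $\mathcal N$ preserves order, its spectral radius is less than one. Since it is self-adjoint, so is its norm. ∎

**Lemma A.2.** *Suppose that Assumptions A and B hold. Form $\Psi$ with any positive numbers $c_a\in[\bar c_a,\infty]$, and let $M=\Psi(M)\ne0$. There are $\mathcal K\in\mathbb K$, a nonrandom $x\in\mathbb R^{p\times r}$ and a constant $q_1\in(0,1)$ such that $U=\{(L+1)/(\lambda d)\}^\ell U_{\mathcal K}$ satisfies*
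$$\mathbb E\langle Ux,\beta\rangle\to\operatorname{tr}M,\qquad \limsup\mathbb E\|Ux\|_F^2\le\operatorname{tr}M,\qquad \|x\|_F^2\,\mathbb E\|U\|_F^2\le CNq_1^\ell .$$

*Proof. Step 1: choice of $\mathcal K$ and $x$.* Round the matrices of Lemma A.1 to the grid, obtaining $K_a'\to K_a$ and a filter $\mathcal K$. Define
$$\mathcal N_p(Z)=\sum_{c_a<\infty}\max(c_a,\bar n_a/N)K_a'ZK_a',\qquad \mathcal S_p(Z)=\beta^\top\mathcal K(\beta Z).$$
Then $\mathcal N_p\to\mathcal N$, so eventually $\|\mathcal N_p\|\le q$ for some $q\in(0,1)$. The operator $\mathcal S_p$ is self-adjoint on $\mathbb R^{r\times r}$, and $\mathcal S_pM\to M$.

Fix $\eta>0$ with $q_1=q/(1-\eta)^2<1$. Let $Z_0$ be the component of $M$ in the eigenspaces of $\mathcal S_p$ with eigenvalues in $[1-\eta,1+\eta]$. Within those eigenspaces put $Z_t=\mathcal S_p^{-t}Z_0$. Then $\|Z_t\|_F\le C(1-\eta)^{-t}$, and $Z_t\to M$ for each fixed $t$. Set $x=\beta Z_\ell$.

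*Step 2: reduction to pairings.* Let $P=\sum_{c_a<\infty}P_a$, so that $\operatorname{tr}P\le CN$ and $P\mathbf 1=0$. Let $z_i$ be the $i$th column of $P$. For a pair $e=\{i,j\}$ put $S_e=z_iz_j^\top+z_jz_i^\top$. Then
$$\|S_e\|\le2,\qquad \Big\|\sum_{i<j}S_{\{i,j\}}^2\Big\|\le2\operatorname{tr}P\le CN,\qquad \Big\|\sum_iS_{\{i,i\}}^2\Big\|\le4 .$$
Write $Y_h=(L+1)A_h/(\lambda d)$. Inside $U$, each $Y_h$ may be replaced by $PY_hP=\sum_eY_h(e)S_e$.

Fix the color sequences and expand $\mathbb EU$ and $\mathbb EU^\top U$ in joint cumulants. The result is a sum over partitions of the $\ell$ or $2\ell$ positions. Different pairs $e$ are independent, so each block carries one summation index $e$.

Assign to a block of size $b\ge2$, with weights $|\kappa_e|\le\kappa$, the cost
$$2^{b-2}\kappa\Big\|\sum_eS_e^2\Big\|.$$
The norm of a term is at most the product of these costs and the norms of its other factors. This is the row and column argument of [5]. Give each block an auxiliary space with basis indexed by $e$. Write its first factor as the row $(\kappa_eS_e)_e$, its last as the column $(S_e)_e$, and the others as $\operatorname{diag}(S_e)$. Tensor each with the identity on the other auxiliary spaces. The term is the product of these operators, which proves the bound.

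We split the cumulants into principal parts and remainders.

- A singleton gives $P\beta\beta^\top P-P\operatorname{diag}(w_{ii})P/(\lambda p)$. The first part is principal. The second has norm at most $2N^{-1/2}$.
- A block of size two, with colors $h,h'$, has weight $(L+1)N^{-1}w_e1\{h=h'\}-w_e^2/(\lambda p)^2$. For $h=h'$ its principal part is the covariance tensor
$$(L+1)N^{-1}w_{ij}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}), \tag{A.1}$$
taken over all indices, including $i=j$. Its cost is at most $CL$. Correcting for the added diagonal costs $CL/N$, and the term $w_e^2/(\lambda p)^2$ costs $Cd/p$.
- A block of size $b\ge3$ is a remainder. It contains at least $b/2$ colors, and the indicators of different colors on one pair have product zero. The joint cumulant of the indicators is therefore at most $b^b(2d/p)^{b/2}$ in absolute value. After normalization, the cost is at most $(CbL)^bN^{1-b/2}$.

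There are $p^{o(1)}$ terms. Those containing a remainder thus have total operator norm at most $p^{-\epsilon'}$, for some $\epsilon'>0$. They contribute $o(1)$ to $\mathbb E\langle Ux,\beta\rangle$ and to $\mathbb E\|Ux\|_F^2$. They contribute $O(Np^{-\epsilon'})$ to $\mathbb E\|U\|_F^2$, because their ranks are at most $r\operatorname{tr}P$.

No color is repeated in $\mathbb EU$. Hence
$$\mathbb E\langle Ux,\beta\rangle=\operatorname{tr}\mathcal S_p(Z_0)+o(1)\to\operatorname{tr}M .$$

*Step 3: counting cycles.* A principal term of a second moment matches $s$ positions of one copy of $U$ with $s$ positions of the other. Each match is parallel or reversed, according to the two terms in (A.1). Unmatched positions carry $\beta\beta^\top$.

The colors agree on a given matching with probability $1/\{L(L-1)\cdots(L-s+1)\}$. Multiplying by $(L+1)^s$ gives $1+O(\ell^2/L)=1+o(1)$, uniformly in $s$. Each match then has weight $w_{ij}/N$.

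Write $w_{ij}=\sum_{k=0}^ru_k(i)u_k(j)$, where $u_0=1$ and $u_k(i)=\sqrt\lambda\,b_{ik}$. All these entries have absolute value at most one. Expand the weights, the filters and $\beta\beta^\top$. Each matching yields at most $C^\ell$ scalar sums, with coefficients at most $C^\ell$.

In such a sum, draw every factor $P_a$ as a line. Each identification of an index of one copy with an index of the other is a vertex, joining one line from each copy. The remaining line ends carry columns of $\beta$ or $x$. The sum factorizes over chains and cycles.

A chain is bounded by the product of the norms of its end vectors. A cycle is the trace of a product of contractions that includes some $P_a\preceq P$, so it is bounded by $CN$. A matching with $m$ cycles therefore contributes at most $p^{o(1)}N^{m-s}$. Every cycle has at least two vertices.

In $\mathbb E\|Ux\|_F^2$ there are $2s+1$ vertices: two for each match, and one for the output index. The vertex just after the last matched position of the first copy lies on a chain. If $s=0$, the output vertex does. Thus $m\le s$, with equality only if every other vertex lies on a cycle of length two.

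Suppose that $m=s\ge1$. The cycle through the output vertex forces position 1 to be matched with position 1, in parallel. If $s\ge2$, the cycle through the next vertex forces the same for position 2. Continuing, the matching is the parallel identity on $\{1,\dots,s\}$. All other matchings contribute $p^{o(1)}/N$ in total.

In $\mathbb E\|U\|_F^2$ the input index gives one more vertex, so $m\le s+1$. The same propagation shows that equality forces the parallel identity on all $\ell$ positions. The other matchings contribute $p^{o(1)}$.

*Step 4: the surviving terms.* Let $W_1,W_2,\dots$ be independent nonsymmetric matrices, with independent centered entries of variance $w_{ij}/N$. Up to the factor $1+o(1)$, the identity matching of size $s$ contributes
$$\mathbb E\|\mathcal KW_1\cdots\mathcal KW_s\mathcal K(\beta Z_s)\|_F^2 .$$
We have $\mathbb EW_1^\top P_aW_1\preceq(\bar n_a/N)I$. Hence, for $V$ independent of $W_1$,
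$$\mathbb E(\mathcal KW_1V)^\top(\mathcal KW_1V)\preceq\mathcal N_p(\mathbb EV^\top V). \tag{A.2}$$

Let $\Gamma_s$ be the Gram matrix of $\mathcal K(\beta Z_s)$. The contribution is at most $\operatorname{tr}\mathcal N_p^s(\Gamma_s)\le Cq_1^s$, and $\Gamma_s\to\Gamma$ for fixed $s$. Dominated convergence and Lemma A.1 give
$$\limsup\mathbb E\|Ux\|_F^2\le\sum_{s\ge0}\operatorname{tr}\mathcal N^s(\Gamma)=\operatorname{tr}M .$$

Finally, iterate (A.2) and sum over an orthonormal basis of inputs. The full identity matching in $\mathbb E\|U\|_F^2$ contributes at most $Cq^\ell\|\mathcal K\|_F^2\le CNq^\ell$. This bound absorbs the error terms, since $q^\ell=p^{-o(1)}$. Multiplying by $\|x\|_F^2\le C(1-\eta)^{-2\ell}$ completes the proof. ∎

**Lemma A.3.** *Under Assumption A, the following hold with probability tending to one.*

*(i) If $k$ is accepted, then $\operatorname{Acc}(\hat B)\ge\|\Pi_k\beta\|_F^2-o(1)$, uniformly in $k$.*

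*(ii) If $D_k\le Ne^{-\eta\ell}$ for a fixed $\eta>0$ and $k$ is not accepted, then $\|\Pi_k\beta\|_F^2=o(1)$.*

*Proof.* Put $\omega=d/\{p(L+1)\}$ and $\sigma=\omega\lambda p$. Since $\omega p^2\to\infty$, Chebyshev's inequality gives $\omega/2\le\hat\omega\le3\omega$ with probability tending to one.

Let $A'=A-A_0$. Given $A_1,\dots,A_L$, the entries of $A_0$ above the diagonal are independent Bernoulli variables with means
$$\omega w_{ij}-\omega w_{ij}\frac{A'_{ij}-\mathbb EA'_{ij}}{1-\mathbb EA'_{ij}}\le4\omega .$$
Apply Bernstein's inequality to the second term. With high probability, the conditional mean of $A_0$ differs from $\omega(w_{ij})$ in operator norm by at most
$$C\omega(1+\sqrt d)\log p\le C\sqrt\omega\log p .$$
The last step uses $d\le\sqrt p$.

The columns $v_i$ of $\Pi_kH_k$ satisfy $\|v_i\|^2\le4\tau_k$, $\sum_iv_iv_i^\top\preceq I$ and $\sum_i\|v_i\|^2\le D_k$. Conditionally, $C_k$ is therefore a sum of independent matrices with norms at most $8\tau_k$ and total variance at most $C\omega D_k\le C\tau_k^2$. Since $H_k\mathbf 1=0$, Bernstein's inequality gives, simultaneously for all $k$,
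$$\|C_k-\sigma\Pi_kH_k\beta\beta^\top H_k\Pi_k\|\le C\tau_k\log p. \tag{A.3}$$

Suppose that $\tau_k\log^2p\le C\sigma$. The number of nodes removed by $H_k$ is at most
$$D_k/\tau_k=\tau_k/\hat\omega\le C\lambda p/\log^2p .$$
Each row of $H\beta$ has squared norm at most $4/(\lambda p)$. The removed rows thus have total squared norm at most $C/\log^2p$. The rows of $H\beta$ sum to zero, so by Cauchy–Schwarz recentering the retained rows costs at most the same amount. Hence $\|H_k\beta-H\beta\|_F=o(1)$. Since $\Pi_kH=\Pi_k$, (A.3) yields
$$\|C_k/\sigma-\Pi_k\beta\beta^\top\Pi_k\|=o(1). \tag{A.4}$$

By (A.3), every accepted $k$ satisfies $\tau_k\log^2p\le C\sigma$. Apply (A.4) to the largest accepted value $\hat k$. The variational characterization of leading eigenspaces gives $\operatorname{Acc}(\hat B)\ge\|\Pi_{\hat k}\beta\|_F^2-o(1)$. The spaces are nested, which proves (i).

For (ii), the identity $\sigma^2/\omega=N/(L+1)$ gives $\tau_k\log^2p=o(\sigma)$. Thus (A.4) applies, while nonacceptance gives $\|C_k\|=o(\sigma)$. ∎

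**Proof of Theorem 4.1.** First take $c$ and $M$ as in Lemma A.2. Let $k$ be a power of two within a factor two of $Nq_1^{\ell/2}$.

The best rank-$k$ approximation of $U$ has operator error at most $\|U\|_F/\sqrt k$. Its outputs have columns in $\mathcal V_k$. Hence
$$\mathbb E\|(I-\Pi_k)Ux\|_F^2\le Cq_1^{\ell/2}\to0 .$$
Also
$$\|\Pi_k\beta\|_F^2\ge2\langle Ux,\beta\rangle-\|Ux\|_F^2-2\|\beta\|_F\|(I-\Pi_k)Ux\|_F .$$
Therefore $\liminf\mathbb E\|\Pi_k\beta\|_F^2\ge\operatorname{tr}M$. Since $|\mathbb K|=e^{o(\ell)}$, this $k$ meets the size condition of Lemma A.3(ii). Whether or not it is accepted, that lemma gives $\liminf\mathbb E\operatorname{Acc}(\hat B)\ge\operatorname{tr}M$. The bound is trivial for $M=0$. This proves the theorem when all $\bar c_a>0$.

Otherwise, replace the zero entries of $\bar c$ by $\eta>0$, and call the resulting map $\Psi^\eta$. Let $M=M_*(\bar c)$ and $t\in(0,1)$. For $\bar c_a>0$, (4.1) gives $\Psi_a(tM)\succeq t\Psi_a(M)$. For $\bar c_a=0$ we have $M\succeq G_a$, so for small $\eta$,
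$$\Psi_a^\eta(tM)\succeq tG_a^3(\eta I+tG_a^2)^{-1}\succeq tG_a .$$
Thus $\Psi^\eta(tM)\succeq tM$, and the largest fixed point of $\Psi^\eta$ dominates $tM$. Apply the first part and let $t\uparrow1$. ∎

**Proof of Theorem 4.2.** If no $k$ is accepted, the two estimators coincide. Otherwise use Lemma A.3(i) and the fact that $\mathcal V_k$ contains the columns of $\hat B_{\rm pca}$. ∎

### A.2 Lower bounds

The next lemma derives the risk equation by integrating by parts under a posterior law. Its projections need not annihilate $\mathbf 1$.

**Lemma A.4.** *Let $N\ge p^\epsilon$, $d\le\sqrt p$ and $\lambda\le1$. Let $P_a$ be mutually orthogonal projections with $n_a/N\to c_a$. Suppose that $\beta=\beta^0+\gamma$, where:*

- *$\beta^0$ is nonrandom and lies in the bands with $c_a=0$, and $\beta^{0\top}P_a\beta^0\to G_a$ for those bands;*
- *$\gamma$ is centered Gaussian, lies in the other bands and is independent across them;*
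- *on each of those other bands, the covariance operator $\Sigma$ of $\gamma$ is such that $n_a\Sigma$ differs from $V\mapsto VG_a$ by $o(1)$ in operator norm;*
- *$\lambda p\max_j\{\|\beta^0_j\|^2+\log p\ \mathbb E\|\gamma_j\|^2\}\to0$.*

*Then there is a prior $\pi$, at total variation distance $o(1)$ from the law of $\beta$, supported on*
$$\|\beta\|_F\le C,\qquad \lambda p\max_j\|\beta_j\|^2\le\varepsilon_p\to0. \tag{A.5}$$
*Under $\pi$ and (2.2), every projection $\Pi$ of rank at most $r$ computed from the network satisfies $\mathbb E\|\Pi\beta\|_F^2\le\operatorname{tr}M_*(c)+o(1)$.*

*Proof. Step 1: the prior and extra data.* Take $C$ large and let $\varepsilon_p\to0$ slowly. Choose a cutoff $\zeta$ with values in $[0,1]$ and Lipschitz constant $O(p)$. It vanishes outside (A.5) and equals one when $2\beta$ satisfies (A.5). Gaussian tail bounds give $\Pr(\zeta\ne1)\le p^{-3}$ for large $p$. Let $\pi$ have density $\zeta/\mathbb E\zeta$ with respect to the law of $\beta$. Under $\pi$, $\beta^\top P_a\beta\to G_a$ in probability.

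We give the estimator more data in two ways. First, for every ordered pair $(i,j)$, including $i=j$, it sees an independent Poisson count of mean $\Lambda_{ij}/2$, where $\Lambda_{ij}=-\log(1-Q_{ij})$. Linking $i\ne j$ when either of their two counts is positive reproduces (2.2).

Second, it sees $y=\sqrt s\,\beta+z$, with independent standard Gaussian $z$. This is a standard perturbation device [3].

Let $x$ denote a posterior draw and $\mathbb E_x$ its conditional expectation. Let $\mu$ and $\mathsf C$ be the posterior mean and covariance operator. The Gaussian channel identity [21] states that
$$\frac{\mathrm d}{\mathrm ds}\mathbb E\operatorname{tr}\mathsf C=-\mathbb E\|\mathsf C\|_F^2 .$$
Since $\operatorname{tr}\mathsf C$ is bounded, we can fix $s\le\sqrt N$ with
$$\mathbb E\|\mathsf C\|_F^2\le CN^{-1/2}. \tag{A.6}$$
Put $M_a=\mu^\top P_a\mu$ and $M=\mu^\top\mu=\sum_aM_a$.

*Step 2: integration by parts.* Fix a band with $c_a>0$ and an $r\times r$ matrix $\Xi$. Let $\mathcal TV=N\Sigma(P_aV\Xi)$. This operator differs from $V\mapsto c_a^{-1}P_aV\Xi G_a$ by $o(1)$ in norm.

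Let $\phi$ be a smooth scalar function whose values and gradient are bounded on $\{\|\mu\|_F\le C\}$, uniformly in $p$. Put $V=\phi(\mu)\mathcal T\mu$.

For fixed data, $V$ is a fixed direction in the range of $\Sigma$. The derivative of the joint density along $V$ therefore integrates to zero over $\beta$. Averaging over the data gives
$$N\,\mathbb E\phi\operatorname{tr}(\Xi^\top M_a)=\mathbb E\,\partial_V\log\zeta+\sqrt s\,\mathbb E\langle V,z\rangle+\mathbb E\,\partial_V\log\Pr(\text{counts}\mid\beta). \tag{A.7}$$
The first term on the right is $O(p^{-2})$. Since $\partial\mu/\partial y=\sqrt s\,\mathsf C$, Gaussian integration by parts bounds the second by $Cs\,\mathbb E\operatorname{tr}\mathsf C=o(N)$.

*Step 3: the network term.* A Poisson variable $n$ of mean $m$ satisfies $\mathbb E(n-m)f(n)=m\,\mathbb E\{f(n+1)-f(n)\}$. Let a superscript $ij$ indicate that one count has been added at $(i,j)$. Since $Q_{ij}=d/p+\lambda d\,\beta_i^\top\beta_j$, the last term of (A.7), divided by $N$, equals
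$$\frac1{\lambda p}\,\mathbb E\sum_{i,j}\frac{\beta_j^\top(V^{ij}-V)_i}{1-Q_{ij}}. \tag{A.8}$$

Adding a count reweights the posterior by $\Lambda_{ij}(x)/\mathbb E_x\Lambda_{ij}(x)$, which is uniformly $1+o(1)$ by (A.5). The mean value theorem gives
$$\mu^{ij}-\mu=\lambda p\,\mathbb E_x\big[(x-\mu)\,x_i^\top x_j\,\theta_{ij}(x)\big],\qquad \theta_{ij}=1+o(1)\ \text{uniformly}. \tag{A.9}$$
By Cauchy–Schwarz,
$$\sum_{i,j}\|\mu^{ij}-\mu\|_F^2\le C(\lambda p)^2\|\mathsf C\|\,\mathbb E_x\|xx^\top\|_F^2\le C(\lambda p)^2\|\mathsf C\| .$$

Now write
$$V^{ij}-V=\phi(\mu)\mathcal T(\mu^{ij}-\mu)+\{\phi(\mu^{ij})-\phi(\mu)\}\mathcal T\mu^{ij}.$$
We have $\|(\mathcal T\mu^{ij})_i\|\le2\mathbb E_x\|(\mathcal Tx)_i\|$. By Cauchy–Schwarz in $(i,j)$, the second summand contributes at most $C\,\mathbb E\|\mathsf C\|^{1/2}=o(1)$ to (A.8).

Insert (A.9) into the first summand. The sum of absolute values is bounded, because
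$$\sum_{i,j}\|\beta_j\|\,\|x_j\|\,\|(\mathcal T(x-\mu))_i\|\,\|x_i\|\le C .$$
We may therefore replace $\theta_{ij}/(1-Q_{ij})$ by one. Conditioning on the data then replaces $\beta$ by $\mu$, and (A.8) becomes
$$\mathbb E\,\phi\,\mathbb E_x\operatorname{tr}\big[(\mathcal T(x-\mu))^\top x\,x^\top\mu\big]+o(1).$$

By (A.6), $x^\top\mu-M$ and $\mu^\top P_ax-M_a$ tend to zero in mean square. So does $x^\top P_ax-G_a$, since $x$ has marginal law $\pi$. Thus (A.8) equals
$$c_a^{-1}\,\mathbb E\phi\operatorname{tr}\big[\Xi^\top(G_a-M_a)MG_a\big]+o(1).$$

*Step 4: the fixed point.* Put $R_a=M_a-c_a^{-1}(G_a-M_a)MG_a$. We have shown that $\mathbb E\phi\operatorname{tr}(\Xi^\top R_a)\to0$. The function $\phi=\operatorname{tr}(\Xi^\top R_a)$ is an admissible polynomial in $\mu$. Letting $\Xi$ run through a basis gives $\mathbb E\|R_a\|_F^2\to0$.

For $0<c_a<\infty$ this says
$$M_a(c_aI+MG_a)=G_aMG_a+o_p(1).$$
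The inverse of $c_aI+MG_a$ is bounded on bounded sets of $M\succeq0$. Hence $M_a=\Psi_a(M)+o_p(1)$. This also holds for $c_a=\infty$, where $R_a=M_a$, and for $c_a=0$, where $P_a\mu=P_a\beta^0$.

Summing gives $M=\Psi(M)+o_p(1)$. By compactness, the distance from $M$ to the set of fixed points tends to zero in probability. Since $M$ is bounded, $\mathbb E\operatorname{tr}M\le\operatorname{tr}M_*(c)+o(1)$. Finally,
$$\mathbb E\|\Pi\beta\|_F^2\le\mathbb E\|\mu\|_F^2+r^2\,\mathbb E\|\mathsf C\|\le\operatorname{tr}M_*(c)+o(1).\qquad∎$$

**Proof of Theorem 4.3.** Theorem 4.1 applies with $\bar c=c$ to every sequence in $\Theta(\delta_p)$. This gives the uniform upper bound.

For the lower bound, on each band with $c_a>0$ let $\gamma$ have covariance $V\mapsto VG_a/n_a$. Then $\mathbb E\|\gamma_j\|^2\le C\kappa_p/p$.

On each band with $c_a=0$, take a matrix with Gram matrix $G_a$ and rotate it uniformly within the band. Its entries are sub-Gaussian with variance proxy $C\kappa_p/p$. Some realization $\beta^0$ of the sum over these bands thus has $\max_j\|\beta_j^0\|^2\le C\kappa_p\log p/p$.

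Lemma A.4 now applies. If $\delta_p\to0$ slowly, its prior gives $\Theta(\delta_p)$ probability tending to one. The loss is bounded and $\|H\beta\|_F^2\to\operatorname{tr}G$ in probability. The Bayes risk, and hence the minimax risk, is at least $\operatorname{tr}\{G-M_*(c)\}-o(1)$. ∎

**Proof of Corollary 4.1.** Let $\mathcal D(Z)=\sum_aG_aZG_a/c_a$, and let $\rho$ be the norm in the statement. The map $\mathcal D$ is self-adjoint and completely positive. By the Perron–Frobenius theorem for such maps [11], $\mathcal D(Z)=\rho Z$ for some nonzero $Z\succeq0$.

Formula (4.1) gives $\Psi(tZ)\succeq t\mathcal D(Z)/(1+Ct)$. If $\rho>1$, then $\Psi(tZ)\succeq tZ$ for small $t>0$, so $M_*\ne0$.

Conversely, if $M=\Psi(M)\ne0$, then
$$\|M\|_F^2=\sum_{c_a<\infty}\operatorname{tr}\{S_a^2(c_aI+S_a)^{-1}\}<\sum_{c_a<\infty}\frac{\operatorname{tr}S_a^2}{c_a}=\langle M,\mathcal DM\rangle\le\rho\|M\|_F^2 .\qquad∎$$

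**Proof of Theorem 4.4.** *Reduction and upper bound.* Put
$$\tilde F=\Omega^{-1/2}F,\qquad \tilde E=\mathcal ERH/\sqrt p,\qquad \tilde X=\Omega^{-1/2}XH/\sqrt p=\tilde F\beta^\top H+\tilde E .$$
For a unit vector $u$ and $t\in(0,1)$, the Hanson–Wright inequality [23] shows that $\|\tilde E^\top u\|^2$ deviates from its mean $1+O(1/p)$ by more than $t$ with probability at most $2e^{-pt^2/C}$. A net of size $9^T$ gives $\|\tilde E\tilde E^\top-I\|=o_p(1)$. Also $\mathbb E\|\tilde E\beta\|_F^2\le CT/p$. Hence, uniformly over the class,
$$\tilde X\tilde X^\top=I+\tilde F\tilde F^\top+o_p(1),\qquad \tilde X\beta=\tilde F+o_p(1).$$
Let $P_1$ project onto the row space of $XH$. It follows that $\beta^\top P_1\beta\to G_1=\operatorname{diag}(g_k)$ in probability.

The map $O=\sqrt p\,HX^\top(XHX^\top)^{-1}$ is an isometry from $\mathbb R^T$, with the Mahalanobis norm, onto the range of $P_1$. It satisfies $OF=P_1\beta+o_p(1)$. For any score estimator $\hat F$, let $\Pi$ project onto the columns of $O\hat F$. Then
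$$\operatorname{Loss}_F(\hat F)=\operatorname{tr}G_1-\|\Pi\beta\|_F^2+o_p(1). \tag{A.10}$$

With the single band $P_1$, the iteration defining $M_*$ is diagonal, and
$$M_*=\operatorname{diag}\{(g_k-c/g_k)_+\}.$$
The columns of $\hat B$ lie in the range of $P_1$, so $\Pi=\hat\Pi$ for $\hat F=XH\hat B$. Theorem 4.1, applied conditionally on $X$, gives both upper bounds.

*Lower bound.* The score bound is trivial for $c=0$, so let $c>0$. Draw $X$ and a $p\times r$ matrix $Z$ with independent standard normal entries. Independently, draw a $T\times r$ matrix $\Phi$ with independent $\mathrm N(0,g_k/T)$ entries in column $k$. Set
$$B=X^\top\Phi+Z(I-G_1)^{1/2}.$$

Given $\Phi$, the pairs formed by column $j$ of $X$ and $b_j$ are independent and Gaussian. The covariance of $b_j$ is $C_b=\Phi^\top\Phi+I-G_1=I+o_p(1)$. Gaussian regression gives (2.1) with
$$F=\Phi C_b^{-1},\qquad \Omega=I-\Phi C_b^{-1}\Phi^\top,\qquad R=I,$$
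and with standard Gaussian $\mathcal E$ independent of $(\Phi,B)$. Moreover,
$$F^\top\Omega^{-1}F\to G_1(I-G_1)^{-1}=\operatorname{diag}(s_k)$$
in probability, and $\max_j\|b_j\|^2=O_p(\log p)$. This prior therefore gives $\mathcal P(\delta_p)$ probability tending to one.

Given $X$, the columns of $\beta$ are independent centered Gaussian vectors with covariances
$$p^{-1}\{g_kX^\top X/T+(1-g_k)I\}.$$
With probability tending to one, $\|XX^\top/p-I\|=o(1)$ and every column of $X$ has squared norm at most $2T$. On this event Lemma A.4 applies to the row space of $X$ and its complement. Their profiles are $G_1$ and $I-G_1$, with $c_1=c$ and $c_2=\infty$.

Restricting the prior to the class, or replacing its conditional law by $\pi$, changes it by $o(1)$ in total variation. Thus every projection $\Pi$ of rank at most $r$ computed from $(X,A)$ satisfies
$$\mathbb E\|\Pi\beta\|_F^2\le\sum_k(g_k-c/g_k)_++o(1).$$
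Together with (A.10) and $\|H\beta\|_F^2\to r$, this proves both lower bounds. ∎
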